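\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[Optimal regularity for L\'evy operators]{Finite horizon switching and obstacle problems for L\'evy operators: optimal regularity and smooth fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the optimal regularity of the solution to
\begin{gather*}
\min\Bigl\{-\partial_tu_i-\cA u_i-\psi_i,\ u_i-\max_{j\ne i}(u_j-c_{i,j})\Bigr\}=0,\\
u_i(\cdot,T)=g_i,\quad i\in\{1,\dots,d\},
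\end{gather*}
in $\R^N\times[0,T]$. Here $\cA$ generates a jump diffusion with time-independent $C^2_b$ coefficients. The L\'evy measure is arbitrary and the diffusion may vanish. The data are of class $C^2_b$, and the costs may change sign as long as the cost of loops has a positive lower bound. We bound the oscillation of $Du_i$ at scale $r$ by an explicit function $\omega(r)$ of the L\'evy characteristics, and we prove that typical solutions attain this bound. Namely, suppose that $\cA$ has constant coefficients, that the payoffs vanish at infinity and that the costs are asymptotically non-negative. If almost any positive constant is added to the costs, then either it is optimal never to switch or the oscillation is comparable to $\omega(r)$ at all small scales. In the latter case smooth fit holds if and only if every one-dimensional projection of the process has unbounded variation. For $\cA=-(-\Delta)^{\alpha/2}$ the optimal regularity in $x$ is $C^{1,\alpha-1}$ if $\alpha>1$, $C^1$ with a logarithmic modulus if $\alpha=1$, and Lipschitz if $\alpha<1$. In particular, the $C^{1,\alpha/2}$ estimate of Caffarelli and Figalli for the parabolic obstacle problem fails, for every $\alpha\in(0,2)$ and every non-zero obstacle in $C_c^\infty$, when the initial datum is raised by a small constant.
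\end{abstract}

\maketitle

\section{Introduction and statement of main results}
\noindent
This paper is concerned with the regularity of solutions to
\begin{equation}\label{sys}
\begin{gathered}
\min\Bigl\{-\cH u_i-\psi_i,\ u_i-\max_{j\ne i}(u_j-c_{i,j})\Bigr\}=0,\\
u_i(\cdot,T)=g_i,\quad i\in\{1,\dots,d\},
\end{gathered}
\end{equation}
in $\R^N\times[0,T]$, where $d\ge2$, $\cH=\partial_t+\cA$ and
\begin{equation}\label{op}
\begin{split}
\cA\phi(x)={}&\tfrac12\operatorname{tr}\bigl(\sigma\sigma^*(x)D^2\phi(x)\bigr)+a(x)\cdot D\phi(x)\\
&+\int_{\R^l\setminus\{0\}}\bigl(\phi(x+\eta(x,z))-\phi(x)-\chi_{\{|z|\le1\}}\eta(x,z)\cdot D\phi(x)\bigr)\nu(dz).
\end{split}
\end{equation}
The operator $\cA$ generates the process $X=X^x$ defined by $X_0=x$ and
\begin{equation}\label{sde}
\begin{split}
dX_s={}&a(X_s)ds+\sigma(X_s)dW_s\\
&+\int_{|z|\le1}\eta(X_{s-},z)\tilde\cN(ds,dz)+\int_{|z|>1}\eta(X_{s-},z)\cN(ds,dz).
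\end{split}
\end{equation}
Here $W$ is a Brownian motion, $\cN$ is an independent Poisson measure with intensity $ds\,\nu(dz)$, and $\tilde\cN$ is the compensated measure. We say that $\cA$ has constant coefficients if $a,\sigma,\eta$ do not depend on $x$. Every L\'evy process is obtained in this way.

The system describes a facility with $d$ modes of operation. In mode $i$ it earns $\psi_i$ per unit time and $g_i$ at the horizon, and a change from $i$ to $j$ costs $c_{i,j}$. A negative cost is a subsidy. The function $u_i(x,t)$ is the largest expected profit when the facility is in mode $i$ and the state is $x$ at time $t$. The parabolic obstacle problem, with obstacle $\varphi$, is the special case $d=2$, $\psi_2=g_2=0$, $c_{1,2}=-\varphi$, with $c_{2,1}$ a large constant.

Existence and uniqueness for \eqref{sys} with signed costs were studied by Lundstr\"om, Nystr\"om and Olofsson \cite{LNO}, who point out that classical solutions are not to be expected. We ask how smooth the solution actually is. In particular, we ask when it is differentiable in $x$ across the switching boundaries. This property, called smooth fit, is the usual condition for locating these boundaries.

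\subsection{Assumptions}
Let $C^2_b$ be the space of $C^2$ functions which are bounded together with their derivatives of order one and two. Fix $A\ge1$. We assume that $\eta$ is Borel measurable and $C^2$ in $x$, and that
\begin{equation}\label{A1}
\begin{gathered}
\|a\|_{C^2_b}+\|\sigma\|_{C^2_b}\le A,\qquad \int\min\{1,|z|^2\}\,\nu(dz)\le A,\\
|\eta(x,z)|\le A|z|,\qquad |D_x\eta(x,z)|+|D_x^2\eta(x,z)|\le A\min\{1,|z|\}.
\end{gathered}
\end{equation}
No ellipticity, symmetry, scaling or absolute continuity is imposed. The data satisfy
\begin{equation}\label{A2}
\|\psi_i\|_{C^2_b(\R^N\times[0,T])}+\|c_{i,j}\|_{C^2_b(\R^N\times[0,T])}+\|g_i\|_{C^2_b(\R^N)}\le A.
\end{equation}
Finally, $c_{i,i}=0$ and, for some $c_0>0$,
\begin{equation}\label{A3}
\begin{gathered}
c_{i_1,i_2}+\dots+c_{i_{m-1},i_m}+c_{i_m,i_1}\ge c_0\quad\text{for distinct }i_1,\dots,i_m,\ m\ge2,\\
g_i\ge g_j-c_{i,j}(\cdot,T)\quad\text{for all }i,j.
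\end{gathered}
\end{equation}
The costs need not have a sign or obey a triangle inequality.

\subsection{Statement of main results}
The strength of the noise in the direction $\xi\in\R^N$ is measured by
\[
Q(x,\xi)=|\sigma^*(x)\xi|^2+\int_{|z|\le1}\min\{1,|\xi\cdot\eta(x,z)|^2\}\,\nu(dz).
\]
For $O\subset\R^N$ and $\delta,r>0$ we put, with $1/0=\infty$,
\begin{equation}\label{Psi}
\Psi_O(\xi,\delta)=\int_\delta^\infty\sup_{x\in O}Q(x,\xi/\rho)\,d\rho,\qquad
\omega_O(r)=\min\Bigl\{1,\ \sup_{|e|=1}\frac1{\Psi_O(e,r)}\Bigr\}.
\end{equation}
We write $\Psi_x,\omega_x$ if $O=\{x\}$, and $\Psi,\omega$ if $O=\R^N$. The directions of bounded variation form the subspace
\[
V(x)=\Bigl\{\xi:\ \sigma^*(x)\xi=0,\ \int_{|z|\le1}|\xi\cdot\eta(x,z)|\,\nu(dz)<\infty\Bigr\}.
\]
For a function $v$ which is semiconvex in $x$, $\partial v(x,t)$ is its subdifferential in $x$. Our first result holds for all operators satisfying \eqref{A1}.

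\begin{theorem}\label{T1}
Assume \eqref{A1}--\eqref{A3}. Then \eqref{sys} has a unique bounded continuous viscosity solution $u$. It is Lipschitz continuous in $(x,t)$ and semiconvex in $x$. There is $C=C(N,d,T,A,c_0)$ such that, if $p\in\partial u_i(x,t)$, $p'\in\partial u_i(x',t')$, $\xi=p'-p$ and $\delta>0$, then
\begin{equation}\label{main}
\Psi_x(\xi,\delta)\le C\quad\text{whenever}\quad\delta\ge|\xi\cdot(x-x')|+|x-x'|^2+|t-t'|.
\end{equation}
In particular, the following holds.
\begin{enumerate}
\item If $t=t'$ and $|x-x'|\le r$, $0<r\le1$, then $|p-p'|\le C\omega_x(r)$.
\item $\partial u_i(x,t)$ lies in a translate of $V(x)$. If $V(x)=\{0\}$ for all $x$, then $Du_i$ exists and is continuous in $\R^N\times[0,T]$.
\end{enumerate}
\end{theorem}

Our main point is that this estimate is attained, in every direction and at every scale, where a switching region first appears. The profit obtained by never switching is
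\[
U_i(x,t)=\E\Bigl[\int_0^{T-t}\psi_i(X_s^x,t+s)\,ds+g_i(X^x_{T-t})\Bigr].
\]
It is continuously differentiable in $t$, see \eqref{Ut}. For $i\neq j$ let
\[
w_{i,j}=u_i-u_j+c_{i,j}\ge0,\qquad G_{i,j}=U_i-U_j+c_{i,j}.
\]

\begin{definition}\label{D1}
The problem has a \emph{transversal onset} at $t_0\in(0,T)$ if the set $Z=\{x:G_{i,j}(x,t_0)=0\text{ for some }i\ne j\}$ is non-empty and, for all $i\ne j$,
\begin{enumerate}
\item $G_{i,j}>0$ in $\R^N\times(t_0,T]$ and $\liminf_{|x|\to\infty}G_{i,j}(x,t_0)>0$,
\item $\partial_tG_{i,j}(x,t_0)>0$ whenever $G_{i,j}(x,t_0)=0$.
\end{enumerate}
\end{definition}

This condition involves only solutions to linear equations.

\begin{theorem}\label{T2}
Assume \eqref{A1}--\eqref{A3} and that there is a transversal onset at $t_0$. Let $O$ be an open set containing $Z$. Then there is $\e>0$ with the following property. For every $\xi$ with $0<|\xi|\le\e$ there are $i\ne j$ and $(x_1,t_1)\in O\times[t_0-|\xi|/\e,t_0]$ such that $w_{i,j}(x_1,t_1)=0$ and
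\begin{equation}\label{low}
w_{i,j}(x_1+y,t_1)\ge w_{i,j}(x_1+y,t_1-h)+\e h
\end{equation}
whenever $\delta>0$, $\Psi_O(\xi,\delta)\le\e$, $|y|\le\e$ and $0\le h\le\xi\cdot y-\delta$.
\end{theorem}

Thus $w_{i,j}(x_1+y,t_1)\ge\e(\xi\cdot y-\delta)$, and the slope changes by an amount of order $|\xi|$ over a distance of order $\delta/|\xi|$. To compare this with Theorem \ref{T1} we let
\begin{equation}\label{Omega}
\Omega(r)=\sup\bigl\{|p-p'|:\ p\in\partial u_i(x,t),\ p'\in\partial u_i(x',t),\ |x-x'|\le r\bigr\},
\end{equation}
where the supremum is also over $i$ and $t$. We assume, for some $\Lambda\geq1$, that
\begin{equation}\label{comp}
Q(x,\xi)\le\Lambda Q(x',\xi)\quad\text{for all }x,x',\xi\in\R^N.
\end{equation}
This holds for every L\'evy process, and it implies that $V=V(x)$ is independent of $x$.

\begin{theorem}\label{T3}
Assume \eqref{A1}, \eqref{A2}, \eqref{comp} and \eqref{A3}, where now $c_0=0$ is allowed. Assume that $\psi_i$, $g_i$ and the negative parts of the $c_{i,j}$ tend to $0$ as $|x|\to\infty$, uniformly in $t$. For $k>0$ let $u$ be the solution with costs $c_{i,j}+k$, $i\ne j$, and put
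\[
k^*=\max_{i\ne j}\sup_{x,t}\,(U_j-U_i-c_{i,j})_+.
\]
If $k\ge k^*$, then $u=U$. For all $k\in(0,k^*)$ outside a relatively closed set of measure zero, the following holds.
\begin{enumerate}
\item There is $C_k$ such that $C_k^{-1}\omega(r)\le\Omega(r)\le C_k\,\omega(r)$ for all $r\in(0,1]$.
\item $u$ is everywhere differentiable in $x$ if and only if $V=\{0\}$.
\item $u$ is not everywhere differentiable in $t$.
\end{enumerate}
\end{theorem}

The choice $c_{i,j}=g_i=0$ gives the classical problem with a fixed cost $k$ per switch. For a L\'evy process, $V=\{0\}$ means that $\xi\cdot X$ has unbounded variation for every $\xi\ne0$. We next state what our results say about the fractional obstacle problem, written forward in time:
\begin{equation}\label{frac}
\min\{\partial_tv+(-\Delta)^{\alpha/2}v,\ v-\varphi\}=0\ \text{ in }\R^N\times(0,T),\qquad v(\cdot,0)=v_0.
\end{equation}

\begin{theorem}\label{T4}
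Let $\alpha\in(0,2)$, let $\varphi(x,t)$ and $v_0\ge\varphi(\cdot,0)$ be of class $C^2_b$, and let $v$ be the bounded viscosity solution to \eqref{frac}.
\begin{enumerate}
\item If $\alpha>1$, then $Dv$ is H\"older continuous with exponent $\alpha-1$ in $x$ and $1-1/\alpha$ in $t$.
\item If $\alpha=1$, then $Dv$ has modulus of continuity $C/\log(2/r)$ in $x$.
\item If $\alpha<1$, then $v$ is Lipschitz continuous.
\end{enumerate}
Now let $\varphi\in C_c^\infty(\R^N)$ be independent of time, $\varphi\not\equiv0$, and let $v_0=\varphi+k$. For every sufficiently small $k>0$ there is a compact subset of $\R^N\times(0,T)$ on which the moduli in \textup{(1)} and \textup{(2)} are attained, up to constants, at all small scales. In case \textup{(3)} it contains a point where $v$ is not differentiable in $x$.
\end{theorem}

The lower bounds for $\Omega$ above involve a supremum over times close to the onset. With three modes the same loss can occur at one point and at each fixed time.

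\begin{theorem}\label{T5}
Let $\cA$ have constant coefficients and satisfy \eqref{A1}. There are $C^\infty$ data with $d=3$, satisfying \eqref{A2} and \eqref{A3} for some $A,c_0$, and $c>0$, with the following property. For every $t<T$ and $\rho>0$, the supremum in \eqref{Omega}, restricted to this $t$, to $i=1$ and to $x,x'\in B(0,\rho)$, is at least $c(T-t)\omega(r)$ for all small $r$.
\end{theorem}

\begin{remark}
A non-degenerate diffusion gives $\omega(r)\asymp r$. A process with independent stable coordinates of indices $\alpha_1,\dots,\alpha_N>1$ gives $\omega(r)\asymp r^{\min\alpha_j-1}$. The normal inverse Gaussian process gives $\omega(r)\asymp1/\log(2/r)$. For the variance gamma process $V\neq\{0\}$, so smooth fit fails in Theorem \ref{T3}.
\end{remark}

\begin{remark}
The mechanism behind Theorem \ref{T2} is the following. Near an onset the switching region typically resembles $\{t\le t_0-|x|^2\}$, so its boundary takes all sufficiently large speeds. Where the speed is $1/\theta$, the gradient changes by about $\theta$ across a layer whose width $r$ is given by $\theta\,\Psi(e,r)\approx1$. The proof does not use any regularity of the free boundary.
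\end{remark}

\begin{remark}
We allow more general L\'evy measures than \cite{LNO}, but we require smoother data and bounded, time-independent coefficients. Also, we do not decide how much more regular a solution may be away from the points found in Theorem \ref{T2} and Theorem \ref{T5}.
\end{remark}

\subsection{Our contribution in relation to the current literature}
For local operators the regularity of switching systems is studied in, among others, \cite{LB,Ph,Al,LNO2}. For possibly degenerate non-local operators the results known to us give Lipschitz continuity in $x$ and H\"older continuity in $t$, see Biswas, Jakobsen and Karlsen \cite{BJK} and Lundstr\"om, Olofsson and \"Onskog \cite{LOO}.

Much more is known for a single obstacle and operators of a fixed order $\alpha$. Solutions to the stationary fractional problem are $C^{1,\alpha/2}$ \cite{CSS}. Caffarelli and Figalli \cite{CF} proved the same regularity in $x$ for \eqref{frac} when $\varphi$ is independent of time and $v_0=\varphi$. In that setting Figalli, Ros-Oton and Serra \cite{FRS} treat more general kernels for $\alpha\ge1$, and Ros-Oton and Torres-Latorre \cite{RT} obtain $C^{1,1}$ regularity for $\alpha<1$. The condition $v_0=\varphi$ makes $v$ monotone in time, so that the contact set shrinks. In a switching problem with positive costs and $g_i=0$ the situation is the opposite one: the contact set is empty near the horizon and has to be created. Theorem \ref{T4} shows that this changes the optimal exponent for every $\alpha$.

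Problems with general initial data and time-dependent obstacles are considered by Athanasopoulos, Caffarelli and Milakis, who prove semiconvexity in time for \eqref{frac} in \cite{ACM}; see also \cite{ACM2}. For $\alpha=1$ it is known that the exponent at the free boundary depends on its speed, or on a drift \cite{CF,FR,FRS}. For $\alpha>1$ the upper bound in Theorem \ref{T4} is not new in substance, since bounding $(-\Delta)^{\alpha/2}v$ by means of semiconvexity is an early step in \cite{Si} and \cite{CF}. What is new there is that this step cannot be improved.

Smooth fit for optimal stopping with jumps is studied in \cite{AK,LM} for the American put, in \cite{BX} for a non-degenerate diffusion part, and in \cite{DP} under probabilistic regularity of the stopping boundary. Federico, Ferrari and Rosestolato \cite{FFR} show that semiconvex supersolutions to local equations are differentiable along the range of $\sigma$. Theorem \ref{T1} is a quantitative and non-local form of this principle. For the Laplacian, \eqref{main} is a variant of the Baillon--Haddad inequality for convex functions. The function $Q$ goes back to Pruitt \cite{Pr}, and the first moment estimate in Section \ref{S3} is of the type found in \cite{MR}. To our knowledge, neither the modulus $\omega$ for general operators nor the lower bounds in Theorems \ref{T2}--\ref{T5} have appeared before.

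\subsection{Outline of the paper}
In Section \ref{S2} we construct the solution and prove that it is Lipschitz continuous and semiconvex. Theorem \ref{T1} is proved in Section \ref{S3} and Theorem \ref{T2} in Section \ref{S4}. Section \ref{S5} contains the proofs of the remaining theorems.

\section{Preliminaries}\label{S2}

\subsection{Notation and standard estimates}
Unless we say otherwise, $C$ is a constant depending only on $N,d,T,A,c_0$. If $f+K|x|^2$ is convex, then $\partial f(x)$ is the non-empty set of all $p$ such that
\[
f(x+y)\ge f(x)+p\cdot y-K|y|^2\quad\text{for all }y.
\]
It is a singleton exactly when $f$ is differentiable at $x$. The function $\Omega$ in \eqref{Omega} is subadditive, and integration along segments gives
\begin{equation}\label{second}
|u_i(x+y,t)+u_i(x-y,t)-2u_i(x,t)|\le|y|\,\Omega(|y|).
\end{equation}

By Fubini's theorem,
\begin{equation}\label{huber}
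\Psi_x(\xi,\delta)=\frac{|\sigma^*(x)\xi|^2}{\delta}+\int_{|z|\le1}\Theta_\delta(\xi\cdot\eta(x,z))\,\nu(dz),
\end{equation}
where $\Theta_\delta(b)=b^2/\delta$ for $|b|\le\delta$ and $\Theta_\delta(b)=2|b|-\delta$ otherwise. Note that $\Theta_\delta(b)$ lies between $\min\{b^2/\delta,|b|\}$ and twice this number. Hence $V(x)=\{\xi:\Psi_x(\xi,0+)<\infty\}$. Since $Q(x,\lambda\xi)\le\lambda^2Q(x,\xi)$ for $\lambda\ge1$, we also have
\begin{equation}\label{scal}
\begin{gathered}
\Psi_O(\theta\xi,\theta\delta)=\theta\,\Psi_O(\xi,\delta)\quad(\theta>0),\\
\Psi_O(\xi,\delta)\le\lambda\Psi_O(\xi,\lambda\delta)\quad(\lambda\ge1),\qquad
\Psi_O(\xi,\delta)\le C|\xi|^2/\delta.
\end{gathered}
\end{equation}
Thus $\omega_O$ is continuous and non-decreasing, and $\omega_O(r)\ge r/C$ for $r\le1$.

An atom of $\cN$ with $|z|>1$ is called a \emph{large jump}. Large jumps occur at rate at most $A$. By Doob's inequality, for $s\le T$ and $\rho\le1$,
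\begin{equation}\label{exit}
\PP\Bigl(\sup_{s'\le s}|X^x_{s'}-x|\ge\rho,\text{ or there is a large jump in }[0,s]\Bigr)\le Cs/\rho^2.
\end{equation}
The $L^p$ inequalities for stochastic integrals with jumps, see \cite{Ku}, and Gronwall's lemma give the standard flow estimates
\begin{equation}\label{flow}
\E\sup_{s\le T}|X_s^{x+y}-X_s^x|^4+\E\sup_{s\le T}|X_s^{x+y}+X_s^{x-y}-2X^x_s|^2\le C|y|^4.
\end{equation}
For the second term one applies to the coefficients the inequality
\begin{equation}\label{taylor}
|f(x')+f(x'')-2f(x)|\le\|Df\|_\infty|x'+x''-2x|+\|D^2f\|_\infty\bigl(|x'-x|^2+|x''-x|^2\bigr).
\end{equation}
Only derivatives of $\eta$ enter in \eqref{flow}, so no moments of the large jumps are needed. Finally, Dynkin's formula gives
\begin{equation}\label{Ut}
\partial_tU_i(x,t)=\E\Bigl[\int_0^{T-t}\partial_t\psi_i(X^x_s,t+s)\,ds-\bigl(\psi_i(\cdot,T)+\cA g_i\bigr)(X^x_{T-t})\Bigr].
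\end{equation}
Hence $U_i$ and $\partial_tU_i$ are bounded and continuous.

\subsection{Viscosity solutions}
\begin{definition}
A bounded continuous function $u$ with $u(\cdot,T)=g$ is a viscosity solution to \eqref{sys} if the following holds. Whenever $\phi\in C^2_b$ and $u_i-\phi$ has a global maximum (minimum) at a point of $\R^N\times(0,T)$, the expression
\[
\min\bigl\{-\cH\phi-\psi_i,\ u_i-\max_{j\ne i}(u_j-c_{i,j})\bigr\}
\]
is non-positive (non-negative) at that point.
\end{definition}

It is equivalent to let the jumps with $|z|$ above any fixed threshold act on $u_i$ instead of $\phi$, see \cite{BI}, and this is the form used in \cite{LNO}. We use the following case of \cite[Theorem 1.1]{LNO}. Suppose that \eqref{A1} and \eqref{A3} hold, that $\nu$ is carried by $\{|z|\le1\}$, and that the data are bounded and continuous. Then every bounded continuous subsolution lies below every bounded continuous supersolution.

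Let $S_i=\bigcup_{j\ne i}\{w_{i,j}=0\}$ be the switching region of mode $i$.

\begin{lemma}\label{L1}
Assume \eqref{A1}--\eqref{A3}. Then \eqref{sys} has a unique bounded continuous viscosity solution $u$, and the following holds.
\begin{enumerate}
\item $|u_i|\le C$, $u_i$ is $C$-Lipschitz in $(x,t)$, and $u_i+C|x|^2$ is convex in $x$.
\item For every stopping time $\tau\le T-t$,
\begin{equation}\label{mart}
u_i(x,t)\ge\E\Bigl[\int_0^\tau\psi_i(X^x_s,t+s)\,ds+u_i(X^x_\tau,t+\tau)\Bigr].
\end{equation}
Equality holds if $(X^x_s,t+s)$ belongs, for all $s<\tau$, to a fixed compact set disjoint from $S_i$.
\item If all $G_{i,j}$ are non-negative for $t\ge t_0$, then $u=U$ for $t\ge t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a potential for the costs.} By a path we mean a sequence $i_0,\dots,i_m$ of distinct modes, $m\ge0$. For $\gamma\in\R^{d\times d}$ let $\Phi_i(\gamma)$ be the maximum of $\sum_{n=1}^m(c_0/d-\gamma_{i_{n-1},i_n})$ over all paths starting at $i$. If $\gamma=(c_{i,j}(x,t))$, then
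\[
\Phi_i\ge c_0/d-c_{i,j}+\Phi_j\quad\text{for }j\ne i.
\]
Indeed, put $i$ in front of a maximizing path from $j$. If this creates a loop, the loop contributes a non-positive amount by \eqref{A3} and can be deleted. The $\Phi_i$ are Lipschitz continuous. Mollify them with an error of at most $c_0/(4d)$ and evaluate at $\gamma=(c_{i,j}(x,t))$. We obtain functions $\pi_i$ with $\|\pi_i\|_{C^2_b}\le C$ and
\begin{equation}\label{pot}
c_{i,j}\ge c_1+\pi_j-\pi_i\quad\text{for }i\ne j,\qquad c_1=c_0/(2d).
\end{equation}

\emph{Step 2: discrete time.} Let $h=2^{-n}T$, and call the multiples of $h$ grid times. Put $u^n(\cdot,T)=g$. For a grid time $t<T$ put
\[
v^n_j(x,t)=\E\Bigl[\int_0^h\psi_j(X^x_s,t+s)\,ds+u^n_j(X^x_h,t+h)\Bigr],
\]
and let $u^n_i(x,t)$ be the maximum, over all $j$ and all paths from $i$ to $j$, of $v^n_j(x,t)$ minus the cost of the path. Deleting loops as before, we get
\begin{equation}\label{disc}
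u^n_i=\max\bigl\{v_i^n,\ \max_{j\ne i}(u_j^n-c_{i,j})\bigr\}.
\end{equation}
A strategy chooses at each grid time before $T$, in an adapted way, a path starting at the current mode. By backward induction, $u^n_i(x,t)$ is the maximum of the expected profit $J$ over all strategies, and it is attained by always choosing a maximizing path.

Let $\mathfrak n$ be the number of switches of a strategy. Apply Dynkin's formula to the $\pi_j$ between grid times. Since $\pi_j$ and $\cH\pi_j$ are bounded, the expected sum of $\pi_{j'}-\pi_j$ over all switches $j\to j'$ is bounded in absolute value by $C$. Hence \eqref{pot} gives $J\le C-c_1\E\mathfrak n$. Never switching gives $J\ge-C$. Therefore $|u^n|\le C$, and $\E\mathfrak n\le C$ for the optimal strategy from any initial state.

Let $\mathfrak n_m$ be the number of switches of this strategy at the $m$-th grid time. By the Markov property, the conditional expectation of $\sum_{m'\ge m}\mathfrak n_{m'}$ at that time is at most $C$. Thus
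\[
\E\mathfrak n^2\le2\,\E\sum_m\mathfrak n_m\sum_{m'\ge m}\mathfrak n_{m'}\le C.
\]

\emph{Step 3: uniform estimates.} Use the strategy which is optimal for $x$, as an adapted process, also for the initial points $x\pm y$. By \eqref{taylor}, \eqref{flow} and the Cauchy--Schwarz inequality,
\begin{gather*}
u_i^n(x+y,t)-u^n_i(x,t)\ge-C(1+\E\mathfrak n^2)^{1/2}|y|,\\
u_i^n(x+y,t)+u_i^n(x-y,t)-2u^n_i(x,t)\ge-C(1+\E\mathfrak n^2)^{1/2}|y|^2.
\end{gather*}
So $u^n$ is Lipschitz continuous and semiconvex in $x$, uniformly in $n$.

Next, $|v^n(\cdot,T-h)-g|\le Ch$, and the costs at $T-h$ and $T$ differ by at most $Ch$. The second condition in \eqref{A3} then gives $|u^n(\cdot,T-h)-g|\le Ch$. Now $u^n_i(x,t)$ and $u_i^n(x,t+h)$ are maxima over the same strategies on a horizon of length $T-t-h$. The terminal payoffs are $u^n(\cdot,T-h)$ and $g$, and the other data differ by a time shift $h$. Both maximizers satisfy $\E\mathfrak n\le C$. Hence $|u^n(x,t)-u^n(x,t+h)|\le Ch$.

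\emph{Step 4: the limit.} If $t$ is not a grid time, define $u_i^n(x,t)$ by staying in mode $i$ until the next grid time $t^+$ and then collecting $u^n_i(\cdot,t^+)$. Then $|u^n(x,t)-u^n(x,t^+)|\le C\sqrt h$. Along a subsequence $u^n$ converges locally uniformly to a function $u$ which satisfies (1), $u(\cdot,T)=g$ and $w_{i,j}\ge0$. Under the hypothesis of (3), induction gives $u^n=U$ at all grid times $t\ge t_0$, and (3) follows.

Consider $u_i^n(X^x_s,t+s)+\int_0^s\psi_i$ at $s=0$ and at those $s$ for which $t+s$ is a grid time. By \eqref{disc} this is a supermartingale. Let $\tau_n$ be the first of these times which is at least $\tau$. Optional stopping gives \eqref{mart} for $u^n$ and $\tau_n$. If $F$ is compact and disjoint from $S_i$, then \eqref{disc} shows that $u_i^n=v_i^n$ at the grid points of $F$ for large $n$. In the situation described in (2) we therefore have equality. Since $\tau_n\downarrow\tau$ and $X$ is right continuous, (2) follows by bounded convergence.

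Apply (2) with $\tau$ equal to the minimum of $s$ and the exit time from a small ball, use Dynkin's formula for the test function, and let $s\to0$. This shows that $u$ is a viscosity solution.

\emph{Step 5: uniqueness.} A bounded continuous solution $u$ also solves the system without large jumps in which $\psi_i$ is replaced by the bounded continuous function
\[
\psi_i(x,t)+\int_{|z|>1}\bigl(u_i(x+\eta(x,z),t)-u_i(x,t)\bigr)\nu(dz).
\]
Let $u,\tilde u$ be two solutions, and suppose that $|u_i-\tilde u_i|\le b(t)$ for all $i$, with $b$ continuous. The comparison principle quoted above gives $|u_i-\tilde u_i|\le2A\int_t^Tb$. Starting from a constant $b$ and iterating, we get $u=\tilde u$.
\end{proof}

\section{The gradient estimate: proof of Theorem \ref{T1}}\label{S3}
\noindent
In view of Lemma \ref{L1} it remains to prove \eqref{main} and its consequences. Fix $x$, and freeze the coefficients to obtain the L\'evy martingale
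\begin{equation}\label{M}
M_s=\sigma(x)W_s+\int_0^s\int_{|z|\le1}\eta(x,z)\,\tilde\cN(ds',dz),\qquad\E|M_s|^2\le Cs.
\end{equation}

\begin{lemma}\label{L2}
If $K\ge1$ and $\E|\xi\cdot M_\delta|\le K\delta$, then $\Psi_x(\xi,\delta)\le CK^2$.
\end{lemma}

\begin{proof}
Let $f$ be the characteristic function of $\xi\cdot M_\delta$. Then $|f(\lambda)|=e^{-\delta R(\lambda)}$, where
\[
R(\lambda)=\tfrac12\lambda^2|\sigma^*(x)\xi|^2+\int_{|z|\le1}\bigl(1-\cos(\lambda\,\xi\cdot\eta(x,z))\bigr)\nu(dz).
\]
For $0\le\lambda\le\lambda_0=1/(2K\delta)$ we have $|f(\lambda)|\ge1-\lambda K\delta\ge1/2$, and hence $1-|f(\lambda)|\ge\delta R(\lambda)/2$. Therefore
\[
K\delta\ge\E|\xi\cdot M_\delta|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}f(\lambda)}{\lambda^2}\,d\lambda\ge\frac\delta\pi\int_0^{\lambda_0}\frac{R(\lambda)}{\lambda^2}\,d\lambda.
\]
We have $\int_0^{\lambda_0}(1-\cos\lambda b)\lambda^{-2}d\lambda\ge c\min\{\lambda_0b^2,|b|\}$ with an absolute constant $c>0$. By \eqref{huber}, the last integral in the display is thus at least $\Psi_x(\xi,\delta)/(CK)$.
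\end{proof}

\subsection{Proof of Theorem \ref{T1}}
Let $p,p',\xi,\delta$ be as in \eqref{main}. Since $|\xi|\le C$, the case $\delta>T$ follows from \eqref{scal}. Assume $\delta\le T$, and choose $t''\in[0,T-\delta]$ with $t\in[t'',t''+\delta]$. Use \eqref{mart} at $(x,t'')$ with $\tau=\delta$, and the Lipschitz continuity in time. This gives
\[
\E u_i(X^x_\delta,t)\le u_i(x,t)+C\delta.
\]
Let $X^0$ solve \eqref{sde} without the large jumps. Then $\PP(X^x_\delta\ne X^0_\delta)\le A\delta$ and $\E|X^0_s-x|^2\le Cs$. The It\^o isometry and the Lipschitz continuity of the coefficients give $\E|X^0_\delta-x-M_\delta|^2\le C\delta^2$. As $u_i$ is bounded and Lipschitz continuous, we conclude that
\begin{equation}\label{up}
\E u_i(x+M_\delta,t)\le u_i(x,t)+C\delta.
\end{equation}

We now bound $u_i(x+y,t)$ from below. By the definition of $p'$ and $p$, and the conditions on $\delta$,
\begin{align*}
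u_i(x+y,t)&\ge u_i(x',t')+p'\cdot(x+y-x')-C|y|^2-C\delta,\\
u_i(x',t')&\ge u_i(x,t)+p\cdot(x'-x)-C\delta.
\end{align*}
Add these inequalities and use $|\xi\cdot(x-x')|\le\delta$ to get
\[
u_i(x+y,t)\ge u_i(x,t)+p'\cdot y-C|y|^2-C\delta.
\]
The same inequality holds with $p$ in place of $p'$. Hence
\[
u_i(x+y,t)\ge u_i(x,t)+p\cdot y+(\xi\cdot y)_+-C|y|^2-C\delta.
\]
Put $y=M_\delta$ and take expectations. Since $\E M_\delta=0$, \eqref{up} yields
\[
\E|\xi\cdot M_\delta|=2\,\E(\xi\cdot M_\delta)_+\le C\delta,
\]
and Lemma \ref{L2} proves \eqref{main}.

To prove (1), write $\xi=\theta e$ with $|e|=1$, $\theta\geq0$. If $\theta\le r$, then $\theta\le C\omega_x(r)$ by \eqref{scal}. Otherwise $\delta=2\theta r$ is admissible in \eqref{main}, and \eqref{scal} gives
\[
\theta\,\Psi_x(e,r)\le2\Psi_x(\xi,2\theta r)\le C.
\]
Together with $\theta\le C$ this proves (1).

To prove (2), take $(x',t')=(x,t)$ and let $\delta\to0$. Then $\xi\in V(x)$. If all $V(x)$ are trivial, then $\partial u_i$ is single-valued. It is bounded and has a closed graph, so it is continuous. \hfill$\Box$

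\section{The onset of switching: proof of Theorem \ref{T2}}\label{S4}
\noindent
We shall touch the switching region by a plane $t+\xi\cdot x=\text{const}$. The next lemma says that the process is unlikely to catch up with this plane if it starts at a height $\delta$ above it and $\Psi_O(\xi,\delta)$ is small. The proof follows the classical argument for the H\'ajek--R\'enyi inequality.

\begin{lemma}\label{L3}
Let $O$ be open, $x\in O$, $\delta>0$ and $|\xi|\sup|a|\le1/2$. Let $\zeta$ be the first time at which $X=X^x$ leaves $O$ or a large jump occurs. Then
\[
\PP\bigl(s+\xi\cdot(X_s-x)<-\delta/2\text{ for some }s<\zeta\bigr)\le65\,\Psi_O(\xi,\delta).
\]
\end{lemma}

\begin{proof}
Write $\beta=\Psi_O(\xi,\delta)$. We may assume that $\beta\le1/4$. For $s\le\zeta$ and $|z|\le1$ put $b(s,z)=\xi\cdot\eta(X_{s-},z)$, and call $(s,z)$ \emph{long} if $|b(s,z)|>\delta+s$. The expected number of long atoms of $\cN$ is at most
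\[
\int_0^\infty\sup_{x'\in O}Q\bigl(x',\xi/(\delta+s)\bigr)\,ds=\beta.
\]
By \eqref{huber}, their compensator is controlled by
\[
\int_{\{z:\,(s,z)\text{ long}\}}|b(s,z)|\,\nu(dz)\le\Psi_{X_s}(\xi,\delta)\le\tfrac14\quad\text{for a.e. }s<\zeta.
\]
Let $Y$ be the martingale, stopped at $\zeta$, which consists of $\int\xi\cdot\sigma(X)\,dW$ and the compensated integral of $b$ over the pairs which are not long. Put $R_s=\int_0^s(\delta+s')^{-1}dY_{s'}$. By the It\^o isometry and the definition of $Q$ we have $\sup_s\E R_s^2\le\beta$. Hence $\PP(\sup|R|\ge1/8)\le64\beta$.

Outside an event of probability at most $65\beta$, there is therefore no long atom and $\sup|R|<1/8$. Integration by parts then gives
\[
|Y_s|=\Bigl|(\delta+s)R_s-\int_0^sR_{s'}\,ds'\Bigr|\le\frac{\delta+2s}8.
\]
Including the drift and the compensator, we obtain for $s<\zeta$
\[
s+\xi\cdot(X_s-x)\ge s-\frac s2-\frac s4-\frac{\delta+2s}8=-\frac\delta8.\qedhere
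\]
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
\emph{Step 1: localization.} Let $P_m=u_m-U_m$ be the gain from switching in mode $m$. By Lemma \ref{L1} and \eqref{Ut}, the functions $P_m$ vanish for $t\ge t_0$ and are Lipschitz continuous in $t$, with some constant $L\geq1$. Note that
\begin{equation}\label{split}
w_{i,j}=G_{i,j}+P_i-P_j.
\end{equation}
The set $Z$ is compact. Hence there are $\kappa>0$ and $0<r_0<\min\{1,t_0,T-t_0\}$ such that, whenever $G_{i,j}(x_0,t_0)=0$,
\begin{equation}\label{kappa}
B(x_0,4r_0)\subset O,\qquad\partial_tG_{i,j}\ge2\kappa\quad\text{in }B(x_0,4r_0)\times[t_0-r_0,t_0].
\end{equation}
Outside the $r_0$-neighbourhood of its zero set, $G_{i,j}(\cdot,t_0)$ has a positive lower bound. Also, $w_{i,j}$ is Lipschitz continuous and equals $G_{i,j}$ for $t\ge t_0$. We can therefore fix $\tau_0\in(0,r_0]$ such that
\begin{equation}\label{loc}
\begin{gathered}
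\text{if }w_{i,j}(x,t)=0\text{ and }t\ge t_0-\tau_0,\text{ then }t\le t_0\text{ and}\\
|x-x_0|\le r_0\text{ for some }x_0\text{ with }G_{i,j}(x_0,t_0)=0.
\end{gathered}
\end{equation}
We also require $C\tau_0/r_0^2\le\kappa/(4L)$, with $C$ from \eqref{exit}. The set
\[
S=(S_1\cup\dots\cup S_d)\cap\{t\ge t_0-\tau_0\}
\]
is compact and contains $Z\times\{t_0\}$. Take $R\geq1$ such that $|x|\le R$ on $S$, and choose $\e>0$ with
\[
\e\le\min\Bigl\{\kappa,\ r_0,\ \frac1{2R},\ \frac1{2A}\Bigr\},\qquad2R\e+\e^2\le\tau_0,\qquad65\e\le\frac\kappa{4L}.
\]

\emph{Step 2: the touching point.} Given $\xi$, let $(x_1,t_1)$ maximize $t+\xi\cdot x$ over $S$, and let $i\neq j$ be such that $w_{i,j}(x_1,t_1)=0$. Comparison with a point of $Z\times\{t_0\}$ shows that $t_0-2R|\xi|\le t_1\le t_0$. By \eqref{kappa} and \eqref{loc}, $x_1\in O$. By construction,
\begin{equation}\label{plane}
\ell(x,t):=t-t_1+\xi\cdot(x-x_1)\le0\quad\text{on }S.
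\end{equation}

\emph{Step 3: above the plane the gain varies slowly in time.} Let $\delta,y,h$ be as in the theorem, and put $x=x_1+y$, $t=t_1-h$. Then $h\le\e^2$, $t\ge t_0-\tau_0$, $\ell(x,t)\ge\delta$ and $B(x,2r_0)\subset O$. Let $X=X^x$ and
\[
\tau=\min\bigl\{t_0-t,\ \inf\{s:\ |X_s-x|>r_0\text{ or }\ell(X_s,t+s)<\delta/2\}\bigr\}.
\]
Since $\ell(X_s,t+s)\ge\delta+s+\xi\cdot(X_s-x)$, Lemma \ref{L3} and \eqref{exit} give
\[
\PP(\tau<t_0-t)\le65\e+C\tau_0/r_0^2\le\frac\kappa{2L}.
\]
For $s<\tau$, both $(X_s,t+s)$ and $(X_s,t+h+s)$ belong to the compact set
\[
\bigl\{(x',t'):\ |x'-x|\le r_0,\ t_0-\tau_0\le t'\le T,\ \ell(x',t')\ge\delta/2\bigr\}.
\]
By \eqref{plane} this set meets none of the switching regions. Thus \eqref{mart} holds with equality, for every mode $m$, at both $(x,t)$ and $(x,t+h)$. The same identities hold for $U_m$, by the Markov property and optional stopping. Subtracting them we get
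\[
P_m(x,t+h)-P_m(x,t)=\E\bigl[P_m(X_\tau,t+h+\tau)-P_m(X_\tau,t+\tau)\bigr].
\]
The integrand is bounded by $Lh$ and vanishes when $\tau=t_0-t$. Hence
\[
|P_m(x,t+h)-P_m(x,t)|\le\kappa h/2.
\]
By \eqref{split} and \eqref{kappa} we conclude that
\[
w_{i,j}(x,t_1)-w_{i,j}(x,t_1-h)\ge2\kappa h-\kappa h\ge\e h,
\]
which is \eqref{low}. \hfill$\Box$

\section{Optimality: proofs of Theorem \ref{T3}, Theorem \ref{T4} and Theorem \ref{T5}}\label{S5}

\begin{lemma}\label{L4}
Assume \eqref{A1}--\eqref{A3} and \eqref{comp}, and that there is a transversal onset. Then conclusions \textup{(1)--(3)} of Theorem \ref{T3} hold.
\end{lemma}

\begin{proof}
By \eqref{comp} we have $\Psi_x\le\Psi\le\Lambda\Psi_x$. Hence the upper bound in (1), and differentiability when $V=\{0\}$, follow from Theorem \ref{T1}. Let $\e$ be given by Theorem \ref{T2} with $O=\R^N$.

Given $r\le\e/2$, choose a unit vector $e$ with $\omega(r)\Psi(e,r)\le2$, and put
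\[
\theta=\e\,\omega(r)/2,\qquad\xi=\theta e,\qquad\delta=h=\theta r,\qquad y=2re.
\]
Then $\Psi(\xi,\delta)=\theta\,\Psi(e,r)\le\e$. Let $(x_1,t_1)$ and $w=w_{i,j}$ be given by Theorem \ref{T2}. Since $w\ge0$ and $w(x_1,t_1)=0$, \eqref{low} implies
\begin{gather}
w(x_1+y,t_1)+w(x_1-y,t_1)-2w(x_1,t_1)\ge\e\delta,\label{pure}\\
\bigl[w(x_1+y,t_1)-w(x_1+y,t_1-\delta)\bigr]-\bigl[w(x_1,t_1)-w(x_1,t_1-\delta)\bigr]\ge\e\delta.\label{mixed}
\end{gather}
By \eqref{second}, the left side of \eqref{pure} is at most $8r\Omega(r)+Cr^2$. Thus
\begin{equation}\label{almost}
\e^2\omega(r)\le16\,\Omega(r)+Cr.
\end{equation}

To absorb the last term we show that $\Omega(1)>0$. Otherwise $u$ is affine in $x$ and bounded, so it does not depend on $x$. The left side of \eqref{mixed} is then a mixed difference of $c_{i,j}$, and is at most $Cr\delta$. This is impossible for small $r$. By subadditivity $\Omega(r)\ge r\,\Omega(1)/2$, and \eqref{almost} gives the lower bound in (1) for $r\le\e/2$. For larger $r$ it follows by monotonicity.

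If $V\ne\{0\}$, then by \eqref{scal} there is $\xi$ with $0<|\xi|\le\e$ and $\Psi(\xi,0+)\le\e$. The point $(x_1,t_1)$ does not depend on $\delta$. Letting $\delta\to0$ in \eqref{low} we get
\[
w(x_1+y,t_1)\ge\e(\xi\cdot y)_+\quad\text{for }|y|\le\e.
\]
As $u_i=w+(u_j-c_{i,j})$ and $u_j-c_{i,j}$ is semiconvex, $\partial u_i(x_1,t_1)$ contains two points which differ by $\e\xi$. This proves (2).

Finally, if $G_{i,j}(x_0,t_0)=0$, then $w_{i,j}(x_0,\cdot)$ has a minimum at $t_0$ and a positive right derivative there. This proves (3).
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
For $k>0$ the costs $c_{i,j}+k$ satisfy \eqref{A3} with a positive constant. We let $G_{i,j}$ refer to the original costs, and put
\[
m(t)=\min_{i\ne j}\inf_xG_{i,j}(x,t).
\]
This function is Lipschitz continuous, $m(T)\ge0$, and $k^*=(-\min m)_+$. If $k\ge k^*$, then $u=U$ by Lemma \ref{L1}(3).

By \eqref{A1}, the variables $\sup_{s\le T}|X_s^x-x|$ are bounded in probability, uniformly in $x$. Hence $U_i\to0$ as $|x|\to\infty$, uniformly in $t$, and the sets $\{G_{i,j}\le-k\}$ are compact for $k>0$. Let $\mathcal E$ be the set of $k\in(0,k^*)$ for which there are $x,t$ and $i\ne j$ with
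\[
G_{i,j}(x,t)=m(t)=-k,\qquad\partial_tG_{i,j}(x,t)=0.
\]
By compactness, $\mathcal E$ is relatively closed. At such a point $G_{i,j}(x,\cdot)-m$ has a minimum, so either $t\in\{0,T\}$, or $m'(t)$ does not exist, or $m'(t)=0$. A Lipschitz function maps the set of all such $t$ to a null set. Therefore $\mathcal E$ has measure zero.

Let $k\in(0,k^*)\setminus\mathcal E$ and $t_0=\max\{t:m(t)=-k\}$. Then $t_0\in(0,T)$ and $G_{i,j}+k>0$ for $t>t_0$. The infimum defining $m(t_0)$ is attained. At each minimizer $\partial_tG_{i,j}$ is non-negative, and it is non-zero since $k\notin\mathcal E$. The problem with costs $c_{i,j}+k$ thus has a transversal onset at $t_0$, and Lemma \ref{L4} applies. \hfill$\Box$

\subsection{Proof of Theorem \ref{T4}}
Take $a=0$, $\sigma=0$, $\eta=z$ and $\nu(dz)=c_{N,\alpha}|z|^{-N-\alpha}dz$. By \eqref{huber}, for $|e|=1$ and $r\le1$,
\begin{equation}\label{stable}
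\Psi(e,r)\asymp\begin{cases}r^{1-\alpha}&\text{if }\alpha>1,\\ \log(2/r)&\text{if }\alpha=1,\\ 1&\text{if }\alpha<1.\end{cases}
\end{equation}
The pair $(v(x,T-t),0)$ solves \eqref{sys} with $\psi_1=\psi_2=g_2=0$, $g_1=v_0$, $c_{1,2}=-\varphi(x,T-t)$ and $c_{2,1}$ a large constant. Theorem \ref{T1} gives the stated regularity in $x$.

For the regularity in $t$, let $\alpha>1$, $\delta=|t-t'|\le1$ and $\theta=|Dv(x,t)-Dv(x,t')|$. If $\theta>\delta$, then \eqref{main} and \eqref{stable} give $\theta(\delta/\theta)^{1-\alpha}\le C$. In any case $\theta\le C\delta^{1-1/\alpha}$.

Now let $v_0=\varphi+k$ as in the second part. Put $f=(-\Delta)^{\alpha/2}\varphi$ and $f_s(x)=\E f(X^x_s)$. The function $f$ is continuous and vanishes at infinity. It is positive at any maximum point of $\varphi$, so $\mu=\max f>0$. We may assume that $G_{2,1}\ge1$, and we have
\[
G_{1,2}(x,t)=k-\int_0^{T-t}f_s(x)\,ds,\qquad\partial_tG_{1,2}(x,t)=f_{T-t}(x).
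\]
Choose $s_1\in(0,T)$ such that $|f_s-f|\le\mu/4$ for $s\le s_1$, and let $k<s_1\mu/2$. There is a first $s_0\in(0,s_1)$ with $\max_x\int_0^{s_0}f_s(x)\,ds=k$. At a maximum point $x$ the average of $f_s(x)$ over $[0,s_0]$ is at least $3\mu/4$. Hence $f(x)\ge\mu/2$ and $f_{s_0}(x)\ge\mu/4$. Since $G_{1,2}\to k$ as $|x|\to\infty$, there is a transversal onset at $t_0=T-s_0$.

Lemma \ref{L4} now gives the claims concerning $x$. The points used in its proof lie in a fixed compact subset of $\R^N\times(0,T)$, so \eqref{almost} holds for the modulus on such a set. The term $Cr$ is negligible by \eqref{stable}.

For the claim concerning $t$, let $\alpha>1$ and let $\delta$ be small. Take $|\xi|=\e'\delta^{1-1/\alpha}$ and $y=2\delta\xi/|\xi|^2$. If $\e'$ is a small constant, then $\Psi(\xi,\delta)\le\e$, and \eqref{mixed} holds. By the mean value theorem there is a point $x$ between $x_1$ and $x_1+y$ with
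\[
|Dw(x,t_1)-Dw(x,t_1-\delta)|\ge\e|\xi|/2.
\]
Here $w=w_{1,2}=v(x,T-t)-\varphi(x)$, since $w_{2,1}$ never vanishes. This completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{T5}}
Let $\varphi\in C_c^\infty(\R^N)$, to be chosen, and $f(x,t)=(T-t)\varphi(x)$. Put
\[
g=0,\qquad\psi_1=-K,\qquad\psi_2=\psi_3=0,\qquad c_{1,2}=-f,\qquad c_{1,3}=f,
\]
where $K>0$ is a constant, and let the four remaining costs equal $\|f\|_\infty+1$. Then \eqref{A3} holds with $c_0=1$. By induction in the scheme of Lemma \ref{L1} we have $u^n_2=u^n_3=0$ and, at grid times,
\begin{equation}\label{snell}
u_1^n(x,t)=\max_\tau\E\bigl[|f(X^x_\tau,t+\tau)|-K\tau\bigr],
\end{equation}
the maximum being over grid stopping times $\tau\le T-t$.

We claim that, if $K$ is large in terms of $\varphi$, then
\begin{equation}\label{tie}
\varphi(x)=0,\quad\Psi(D\varphi(x),\delta)\le1\quad\Longrightarrow\quad u_1(x,t)\le(T-t)\delta.
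\end{equation}
Let $\xi=D\varphi(x)$ and let $M$ be as in \eqref{M}. Before the first large jump, $X^x_s=x+as+M_s$. The probability of a large jump in $[0,\tau]$ is at most $A\,\E\tau$, and $\E|M_\tau|^2\le C\,\E\tau$. By Taylor's formula,
\[
\E|\varphi(X^x_\tau)|\le\E|\xi\cdot M_\tau|+C_\varphi\E\tau.
\]
The function $F(b)=(\delta^2+b^2)^{1/2}$ satisfies $|F'|\le1$ and $0\le F''\le1/\delta$. It\^o's formula and \eqref{huber} therefore give
\[
\E|\xi\cdot M_\tau|\le\E F(\xi\cdot M_\tau)\le\delta+2\Psi(\xi,\delta)\,\E\tau.
\]
With $K=T(C_\varphi+2)$, \eqref{tie} follows from \eqref{snell} as $n\to\infty$.

Let $\chi\in C_c^\infty(B(0,2))$ equal $1$ on $B(0,1)$. Suppose first that $V\ne\{0\}$. Take $\xi\ne0$ with $\Psi(\xi,0+)\le1$, and $\varphi=\chi(x)\,\xi\cdot x$. Then $u_1(0,t)=0$ by \eqref{tie}, while $u_1\ge|f|=(T-t)|\xi\cdot x|$ near the origin. Hence $\pm(T-t)\xi\in\partial u_1(0,t)$, and we are done.

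Suppose next that $V=\{0\}$. Then $\omega(0+)=0$ by Dini's theorem. For large $m$ choose $r_m$ with $\omega(r_m)=2^{-m}$, and a unit vector $e_m$ with $\Psi(e_m,r_m)\le2^{m+1}$. Put $\theta_m=2^{-m-1}$, $x_m=(1/m,0,\dots,0)$ and
\[
\varphi(x)=\sum_{m\ge m_0}\chi\bigl(m^3(x-x_m)\bigr)\,\theta_me_m\cdot(x-x_m).
\]
For large $m_0$ the terms have disjoint supports, and the series converges with all its derivatives. Since $r_m\le C2^{-m}$, $\varphi$ is affine on $B(x_m,3r_m)$. We have $\Psi(\theta_me_m,\theta_mr_m)\le1$, so \eqref{tie} and $u_1\ge|f|$ give
\[
u_1(x_m,t)\le(T-t)\theta_mr_m,\qquad u_1(x_m\pm2r_me_m,t)\ge2(T-t)\theta_mr_m.
\]
As in \eqref{second}, for large $m$ the restricted supremum at scale $r_m$ is at least $(T-t)\theta_m/2$. If $r_m\le r\le r_{m-1}$, then $\omega(r)\le4\theta_m$. This proves the theorem with $c=1/8$. \hfill$\Box$

\end{document}
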